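# A short proof of a corrected convergence theorem for global relaxed modulus-based synchronous block multisplitting methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Zhang and Zuo [J. Appl. Anal. Comput., 2020, 10, 1267–1281] stated a convergence theorem for a relaxed modulus-based block multisplitting AOR method for linear complementarity problems. We show that the theorem is false as printed, and we prove a corrected form by one elementary norm estimate. The corrected form assumes that the block norms are monotone, that the splittings are those of the matrix of the problem, and that the positive diagonal parameter matrix equals its block diagonal part. It keeps the whole printed domain of the AOR parameters. The bound on the extrapolation parameter is replaced by one that cannot be increased over this class of problems. Non-diagonal diagonal blocks are treated under an additional spectral condition.

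**Keywords** Linear complementarity problem, modulus-based method, block multisplitting, block H-matrix, extrapolation.

**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with

$$z\ge 0,\qquad Az+q\ge 0,\qquad z^T(Az+q)=0.$$

Its theory and applications are described in [4], and iterative methods are surveyed in [8].

Bai [1] introduced the modulus-based splitting methods, and Bai and Zhang [3] gave their synchronous multisplitting form. Cvetković and Kostić [5] widened the domain of the AOR parameters. Li, Wang and Sun [9] considered block splittings, and Zhang and Li [12] let the parameters vary between processors. Zhang, Zhang and Zuo [13] combined these two extensions with an extrapolation parameter $\omega$. Their main result is [13, Theorem 4.4]. A related relaxation of the single-splitting method is studied in [15]. For point splittings, the closest earlier simplification of the convergence theory that we know is due to Zhang, Zhang and Ren [14], whose technique is developed further in [6].

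Theorem 4.4 of [13] cannot be proved as printed. It already fails for a symmetric $2\times2$ M-matrix. In this paper we give counterexamples and prove a corrected theorem. We work with monotone block norms, with splittings of the matrix of the problem, and with a positive diagonal parameter matrix equal to its block diagonal part. If $\mu<1$ is the spectral radius of the block Jacobi comparison matrix, the method converges for $\alpha_k,\omega>0$ and $\beta_k\ge0$ whenever

$$2\beta_k\mu<1+\alpha_k,\qquad \alpha_k\omega+\mu\max\{\alpha_k\omega,\beta_k\}<1+\alpha_k\qquad\text{for all }k. \tag{1.1}$$

The first inequality holds on the whole $(\alpha_k,\beta_k)$-domain of [13]. If the second is strictly reversed, divergent examples exist.

The proof absorbs $\omega$ into the local steps before any estimate is made, and it works with the positive part of the iterate instead of its modulus. One inequality then covers all parameters. We need no bound on the inverse of a splitting matrix, no majorizing iteration matrix, no Perron–Frobenius theorem, no separate cases for $\alpha_k$ and $\beta_k$, and no prior existence theorem for the LCP.

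The tools themselves are classical. The residual used below is a scaled normal map [10]. The weighted maximum norm argument is the usual one for Gauss–Seidel iteration under diagonal dominance; for modulus-based methods compare [6, 14]. Viewing one AOR step as an extrapolation of another goes back to [7].

Section 2 contains the notation and two standard lemmas. Section 3 states the method and rewrites it. Section 4 gives the counterexamples, the convergence theorem and its sharpness.

## 2. Notations and Lemmas

Inequalities and $|x|$ are understood entrywise. We write $x_+=(x+|x|)/2$, $\mathbf 1=(1,\dots,1)^T$, and $\rho(\cdot)$ for the spectral radius. M-matrices are nonsingular, so their inverses are nonnegative.

Vectors and matrices are partitioned into blocks of sizes $n_1,\dots,n_p$. Each $R^{n_i}$ carries a *monotone* norm: $|x|\le|y|$ implies $\|x\|\le\|y\|$. The norms of matrix blocks satisfy $\|Xx\|\le\|X\|\|x\|$ and $\|XY\|\le\|X\|\|Y\|$. The usual $1$-, $2$- and $\infty$-norms qualify. Put

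$$[x]=(\|x_i\|)\in R^p,\qquad [X]=(\|X_{ij}\|)\in R^{p\times p}.$$

The triangle inequality gives $[Xx]\le[X][x]$ and $[XY]\le[X][Y]$. For a positive vector $v\in R^p$ let

$$\|x\|_v=\max_i\|x_i\|/v_i .$$

This norm is monotone, and $[x]\le\|x\|_v\,v$.

**Definition 2.1** ([2, 11]). Let $H$ have nonsingular diagonal blocks, and let $D(H)$ be its block diagonal part. The $p\times p$ comparison matrices of types (I) and (II) have entries

$$\langle H\rangle_{ii}=\|H_{ii}^{-1}\|^{-1},\quad \langle H\rangle_{ij}=-\|H_{ij}\|,\qquad \langle\langle H\rangle\rangle_{ii}=1,\quad \langle\langle H\rangle\rangle_{ij}=-\|H_{ii}^{-1}H_{ij}\|\qquad(i\ne j).$$

Set

$$J_1=I-\langle D(H)\rangle^{-1}\langle H\rangle,\qquad J_2=I-\langle\langle H\rangle\rangle,\qquad \mu_s(H)=\rho(J_s)\quad(s=1,2).$$

**Lemma 2.2.** *Let $J\ge0$ be a square matrix.*

*(i) For each $r>\rho(J)$ there is $v>0$ with $Jv\le rv$.*

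*(ii) If $\Delta(I-J)$ is an M-matrix for some positive diagonal $\Delta$, then $\rho(J)<1$.*

**Proof.** (i) Take $v=\sum_{j\ge0}r^{-j}J^j\mathbf 1$. Then $v\ge\mathbf 1$ and $Jv=r(v-\mathbf 1)$.

(ii) The vector $v=(\Delta(I-J))^{-1}\mathbf 1\ge0$ satisfies $v=Jv+\Delta^{-1}\mathbf 1$. Hence $v>0$ and $Jv<v$, so $J$ has norm less than $1$ in the maximum norm weighted by $v$. ∎

For a nonsingular matrix $\Omega$ and a constant $\gamma>0$, define

$$F(x)=x-\Omega^{-1}(\Omega-H)x_++\tfrac{\gamma}{2}\Omega^{-1}q. \tag{2.1}$$

**Lemma 2.3** (cf. [1]). *If $\Omega$ is positive diagonal, the solutions of LCP$(q,H)$ are exactly the vectors $z=2x_+/\gamma$ with $F(x)=0$.*

**Proof.** For $z=2x_+/\gamma$, the equation $F(x)=0$ says that $Hz+q=\frac2\gamma\Omega(x_+-x)$. The right side is nonnegative and vanishes wherever $z$ is positive. Conversely, if $z$ is a solution, then $x=\frac\gamma2\big(z-\Omega^{-1}(Hz+q)\big)$ has $x_+=\gamma z/2$ and satisfies this equation. ∎

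## 3. GRMSBMMAOR methods

Let $H=D-L_k-U_k$ for $k=1,\dots,l$. In [13], $D=D(H)$ and $L_k$ is strictly block triangular. Theorem 4.3 below needs neither property. The weights $E_k$ are block diagonal, with

$$\sum_{k=1}^lE_k=I,\qquad \sum_{k=1}^l\|(E_k)_{ii}\|=1\quad(i=1,\dots,p). \tag{3.1}$$

The first of these conditions is not listed in [13], but it is used in equation (4.3) there.

**Method 3.1** (GRMSBMMAOR [13]). Choose $x^{(0)}\in R^n$. For $m=0,1,\dots$, solve for each $k$

$$(\alpha_k\Omega+D-\beta_kL_k)x^{(m,k)}=\big((1-\alpha_k)D+(\alpha_k-\beta_k)L_k+\alpha_kU_k\big)x^{(m)}+\alpha_k\big((\Omega-H)|x^{(m)}|-\gamma q\big),$$

and set

$$x^{(m+1)}=\omega\sum_{k=1}^lE_kx^{(m,k)}+(1-\omega)x^{(m)},\qquad z^{(m+1)}=\tfrac2\gamma\,x^{(m+1)}_+ .$$

Subtract $(\alpha_k\Omega+D-\beta_kL_k)x^{(m)}$ from both sides of the local system and use $|x|=2x_+-x$. This gives the equivalent system

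$$(\alpha_k\Omega+D-\beta_kL_k)(x^{(m,k)}-x^{(m)})=-2\alpha_k\Omega F(x^{(m)}). \tag{3.2}$$

When $\Omega=D$, put

$$\mathcal L_k=D^{-1}L_k,\qquad \mathcal U_k=D^{-1}U_k,\qquad \sigma_k=\frac{\beta_k}{1+\alpha_k},\qquad \tau_k=\frac{2\alpha_k\omega}{1+\alpha_k}.$$

The matrix in (3.2) is then $(1+\alpha_k)D(I-\sigma_k\mathcal L_k)$, and the method becomes

$$x^{(m+1)}=\sum_{k=1}^lE_k\Big(x^{(m)}-\tau_k(I-\sigma_k\mathcal L_k)^{-1}F(x^{(m)})\Big). \tag{3.3}$$

In these variables, (1.1) reads

$$2\sigma_k\mu<1,\qquad \tau_k+\mu\max\{\tau_k,2\sigma_k\}<2. \tag{3.4}$$

## 4. Convergence analysis

For point splittings of an $H_+$-matrix, with $\Omega\ge D$ and $\omega=1$, Bai and Zhang [3] proved convergence for $0<\beta\le\alpha<1/\mu$, where $\mu$ is the spectral radius of the absolute Jacobi matrix. Zhang and Li [12] obtained the domain

$$0<\beta_k\le\alpha_k\le1\qquad\text{or}\qquad 0<\beta_k<1/\mu,\quad 1<\alpha_k<1/\mu. \tag{4.1}$$

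In our notation, the block statement of Zhang, Zhang and Zuo is the following.

**Claim 4.1** ([13, Theorem 4.4]). *Let $P,Q$ be nonsingular and block diagonal, let $\langle PAQ\rangle$ be an M-matrix, and let $\langle H\rangle=\langle PAQ\rangle$. Suppose that $D=D(H)$, that $\langle H\rangle=\langle D\rangle-[L_k]-[U_k]$ for all $k$, and that $\Omega\ge D$ with $\operatorname{diag}(\Omega)=\operatorname{diag}(D)$. Let (4.1) hold with $\mu=\mu_1(H)$, and let $0<\omega<2/(1+\rho')$, where*

$$\rho'=\max_k\{1-2\alpha_k+2\alpha_k\rho_\epsilon,\ 2\beta_k\rho_\epsilon-1,\ 2\alpha_k\rho_\epsilon-1\}$$

*and $\rho_\epsilon=\rho(J_1+\epsilon\mathbf 1\mathbf 1^T)$ for small $\epsilon>0$. Then $z^{(m)}$ converges to the unique solution of LCP$(q,A)$ from every starting vector.*

The following examples account for each change we make to this claim.

**Example 4.2.** Unless stated otherwise, $l=1$, $L_1=0$, $\gamma=2$, $\Omega=P=Q=I$, $H=A$ and $q=-\mathbf 1$.

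**(a) The range of $\omega$ is too large.** Take blocks of size one, $\alpha=\beta=1$ and

$$A=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}.$$

Then $\mu=1/2$ and $2/(1+\rho')\to2$ as $\epsilon\to0$, so $\omega=4/3$ is allowed. For $x\ge0$, the step (3.3) is $x\mapsto x-\frac43(Ax-\mathbf 1)$. It exchanges $(3,1)^T$ and $(1,3)^T$, so $z^{(m)}$ does not converge.

The proof in [13] uses the inequality $(\alpha_k\langle\Omega\rangle+\langle D\rangle-\beta_k[L_k])^{-1}\ge\langle D\rangle^{-1}$. In this example it reads $\frac12I\ge I$.

**(b) The problem solved is LCP$(q,H)$.** Take $n=1$, $A=1$, $P=H=\Omega=2$ and $\alpha=\beta=\omega=1$. The limit is $z=1/2$, whereas LCP$(q,A)$ has the solution $1$. Using $(\Omega-A)|x|$ in the method instead gives the limit $2/3$.

**(c) The diagonal blocks need a hypothesis.** Suppose that "diag" in Claim 4.1 is read entrywise. The single block $A=\left(\begin{smallmatrix}1&-2\\-2&1\end{smallmatrix}\right)$ then satisfies the matrix hypotheses, with $\mu=0$. But $\mathbf 1^T(Az+q)<0$ for all $z\ge0$, so the LCP has no solution.

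Requiring M-matrix blocks does not save the claim. Regard the matrix in (a) as one block, and take $\alpha=3$ and $\beta=\omega=1$. Then (3.2) produces the same two-cycle as in (a). In both examples, appending a decoupled part gives a small positive $\mu$.

If "diag" is read blockwise, the diagonal blocks of $\Omega$ are those of $H$, and $\Omega$ must still be a diagonal matrix. Indeed, take the single block $\Omega=A=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $q=(-2,2)^T$. The zero of $F$ gives $z=(2,0)^T$ and $Az+q=(2,4)^T$, which are not complementary.

**(d) Arbitrary block norms are not admissible.** The nilpotent matrix $B=\left(\begin{smallmatrix}2&-2\\2&-2\end{smallmatrix}\right)$ has norm $1/2$ in a suitable operator norm. In that norm, $A=\left(\begin{smallmatrix}I&-B\\-B&I\end{smallmatrix}\right)$ has $\mu=1/2$. Yet for $q=(1,2,1,2)^T$, both $0$ and $(1,0,1,0)^T$ solve the LCP.

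We now prove the convergence theorem, under the conventions of Section 2 and (3.1).

**Theorem 4.3.** *Let $\Omega=D$ be nonsingular, and suppose that*

$$[D^{-1}L_k]+[D^{-1}U_k]\le J\quad(k=1,\dots,l),\qquad \mu=\rho(J)<1.$$

*Let $\alpha_k>0$, $\beta_k\ge0$ and $\omega>0$ satisfy (1.1). Then Method 3.1 is well defined, $F$ has a unique zero $x_*$, and $x^{(m)}\to x_*$ geometrically for every $x^{(0)}$. If $\Omega$ is positive diagonal, then $z^{(m)}$ converges to the unique solution of LCP$(q,H)$.*

**Proof.** Put $t_k=\max\{1,\tau_k\}$. By (3.4) and $\mu<1$, we can choose $r\in(\mu,1)$ such that

$$\kappa_k:=t_k-1+r\max\{t_k,2\sigma_k\}<1\qquad\text{for all }k.$$

Take $v>0$ with $Jv\le rv$ from Lemma 2.2(i). The hypothesis on $J$ gives, for all $a,b\in R^n$,

$$\|\mathcal L_ka+\mathcal U_kb\|_v\le r\max\{\|a\|_v,\|b\|_v\}. \tag{4.2}$$

Since $\sigma_kr<1$, the matrix $I-\sigma_k\mathcal L_k$ is nonsingular, so the method is well defined. Also, $x-F(x)$ equals $(\mathcal L_k+\mathcal U_k)x_+$ plus a constant vector, and $|x_+-x'_+|\le|x-x'|$. Thus $x\mapsto x-F(x)$ is a contraction by (4.2), and $F$ has a unique zero $x_*$.

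Fix $m$ and $k$, and omit the subscript $k$. Put

$$e=x^{(m)}-x_*,\qquad g=x^{(m)}_+-(x_*)_+,\qquad u=(I-\sigma\mathcal L)^{-1}F(x^{(m)}),\qquad y=e-tu.$$

Since $F(x^{(m)})=e-(\mathcal L+\mathcal U)g$, the equation $(I-\sigma\mathcal L)(e-y)=tF(x^{(m)})$ rearranges to

$$y=(1-t)e+\mathcal L(\sigma y+tg-\sigma e)+\mathcal U(tg). \tag{4.3}$$

Each entry of $g$ lies between $0$ and the corresponding entry of $e$. Hence

$$|g|\le|e|,\qquad |tg-\sigma e|\le\max\{\sigma,t-\sigma\}\,|e|.$$

With $N=\max\{\|y\|_v,\|e\|_v\}$, the arguments of $\mathcal L$ and $\mathcal U$ in (4.3) therefore have norm at most $\max\{t,2\sigma\}N$. By (4.2), $\|y\|_v\le\kappa N$. As $\kappa<1$, this forces $\|y\|_v\le\kappa\|e\|_v$.

Finally, $0<\tau/t\le1$ and $e-\tau u=(1-\tau/t)e+(\tau/t)y$. So for every $k$,

$$\|e-\tau_ku_k\|_v\le\theta\|e\|_v,\qquad \theta:=\max_k\Big(1-\frac{\tau_k}{t_k}(1-\kappa_k)\Big)<1.$$

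By (3.3), $x^{(m+1)}-x_*=\sum_kE_k(e-\tau_ku_k)$. Applying (3.1) in each block gives

$$\|x^{(m+1)}-x_*\|_v\le\theta\,\|x^{(m)}-x_*\|_v .$$

The last assertion of the theorem follows from Lemma 2.3. ∎

For $\omega>0$, the second inequality in (1.1) holds for all $k$ exactly when

$$\omega<\omega_*:=\min_k\ \min\left\{\frac{1+\alpha_k}{\alpha_k(1+\mu)},\ \frac{1+\alpha_k-\beta_k\mu}{\alpha_k}\right\}. \tag{4.4}$$

This yields the corrected form of Claim 4.1, together with that of its type (II) companion [13, Theorem 4.5].

**Corollary 4.4.** *Let $\Omega=D=D(H)$ be positive diagonal. Assume one of the following.*

*(I) $\langle H\rangle$ is an M-matrix, $\langle H\rangle=\langle D\rangle-[L_k]-[U_k]$ for all $k$, and $\mu=\mu_1(H)$.*

*(II) $\langle\langle H\rangle\rangle$ is an M-matrix, $\langle\langle H\rangle\rangle=I-[D^{-1}L_k]-[D^{-1}U_k]$ for all $k$, and $\mu=\mu_2(H)$.*

*If each pair $(\alpha_k,\beta_k)$ satisfies (4.1), then $\omega_*>1$. For every $\omega\in(0,\omega_*)$ and every $x^{(0)}$, the sequence $z^{(m)}$ converges to the unique solution of LCP$(q,H)$.*

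**Proof.** In case (I),

$$[D^{-1}L_k]+[D^{-1}U_k]\le\langle D\rangle^{-1}([L_k]+[U_k])=J_1.$$

In case (II), the left side equals $J_2$. In both cases $\mu<1$ by Lemma 2.2(ii). Each alternative in (4.1) implies $2\beta_k\mu<1+\alpha_k$ and $\mu\max\{\alpha_k,\beta_k\}<1$. The latter inequality says that $\omega_*>1$. Now apply Theorem 4.3. ∎

The matrices $P$ and $Q$ enter Claim 4.1 only through $\langle H\rangle=\langle PAQ\rangle$, so case (I) covers every choice of them. Taking $H=A$ gives the conclusion for LCP$(q,A)$.

Diagonal blocks that are not diagonal matrices can be handled by the same theorem, once their deviation from $\Omega$ is included in $J$.

**Corollary 4.5.** *Let $\Omega$ be any positive diagonal matrix, let $C=\Omega-D$, and suppose that*

$$[\Omega^{-1}C]+[\Omega^{-1}L_k]+[\Omega^{-1}U_k]\le J\quad(k=1,\dots,l),\qquad\mu=\rho(J)<1.$$

*Let $\alpha_k,\omega>0$ and $\beta_k\ge0$, and let (1.1) hold with $\hat\beta_k=\max\{1,\beta_k\}$ in place of $\beta_k$. Then $z^{(m)}$ converges to the unique solution of LCP$(q,H)$ for every $x^{(0)}$.*

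**Proof.** Define

$$\hat L_k=\frac{C+\beta_kL_k}{\hat\beta_k},\qquad \hat U_k=\Big(1-\frac1{\hat\beta_k}\Big)C+\Big(1-\frac{\beta_k}{\hat\beta_k}\Big)L_k+U_k.$$

Then $H=\Omega-\hat L_k-\hat U_k$ and $[\Omega^{-1}\hat L_k]+[\Omega^{-1}\hat U_k]\le J$. Moreover, $D-\beta_kL_k=\Omega-\hat\beta_k\hat L_k$. By (3.2), replacing $(D,L_k,U_k,\beta_k)$ by $(\Omega,\hat L_k,\hat U_k,\hat\beta_k)$ leaves the iterates unchanged. Theorem 4.3 applies to the new data. ∎

It remains to show that (4.4) loses nothing. The next theorem is not needed for the convergence proof.

**Theorem 4.6.** *Let $0<\mu<1$, $\alpha,\omega>0$ and $\beta\ge0$ satisfy*

$$\alpha\omega+\mu\max\{\alpha\omega,\beta\}>1+\alpha.$$

*There are a matrix $H=I-L-U$ with blocks of size one and vectors $q,x^{(0)}$ with the following properties. The matrix $L$ is strictly lower triangular, $\langle H\rangle=I-|L|-|U|$ is an M-matrix, and $\mu_1(H)=\mu$. For Method 3.1 with $l=1$ and $\Omega=I$, the sequence $z^{(m)}$ does not converge.*

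**Proof.** It suffices to achieve $\mu_1(H)\le\mu$, since we may append the decoupled matrix $\left(\begin{smallmatrix}1&-\mu\\-\mu&1\end{smallmatrix}\right)$. The hypothesis is $\tau+\mu\max\{\tau,2\sigma\}>2$.

If $\tau\ge2$, take $H=1$, $q=0$ and $x^{(0)}=1$. Then $x^{(m)}=(1-\tau)^m$, and $z^{(m)}$ does not converge.

Let $\tau<2$ and put $b=(2-\tau)/\tau$. We shall take $x_*$ with entries $\pm2$ and choose $q$ so that $F(x_*)=0$. Let $s$ be the $0$–$1$ vector marking the positive entries of $x_*$. Then

$$F(x_*\pm\mathbf 1)=\pm\big(\mathbf 1-(L+U)s\big).$$

Hence (3.3) exchanges $x_*+\mathbf 1$ and $x_*-\mathbf 1$ provided that

$$(2-\tau)\mathbf 1=2\sigma L\mathbf 1-\tau(L+U)s. \tag{4.5}$$

If $\tau(1+\mu)>2$, take $n=2$, $s=\mathbf 1$, $L=0$ and $U=-b\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then (4.5) holds and $\mu_1(H)=b<\mu$.

Otherwise $\tau+2\sigma\mu>2$, so $a=(2-\tau)/(2\sigma)<\mu$. Take $s=(0,\dots,0,1)^T$, $L_{i+1,i}=a$ for $1\le i<n$, and $U_{1n}=-b$, with all other entries zero. Then (4.5) holds, and $\mu_1(H)=(a^{n-1}b)^{1/n}<\mu$ for large $n$.

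In both cases, starting from $x_*+\mathbf 1$, the last entry of $z^{(m)}$ alternates between $6/\gamma$ and $2/\gamma$. ∎

**Remark 4.7.** The theorem extends to $l>1$ by giving weight $I$ to an index that attains the minimum in (4.4). Thus, for $0<\mu<1$ and $(\alpha_k,\beta_k)$ in (4.1), convergence holds for all problems covered by Corollary 4.4 when $0<\omega<\omega_*$, and fails for some of them when $\omega>\omega_*$.

The printed range of $\omega$ can now be assessed. Take $l=1$, $0<\mu<1$ and $\epsilon\to0$.

- For $\beta\le\alpha\le1$, the printed bound is $1/(1-\alpha+\alpha\mu)$, while $\omega_*=(1+\alpha)/(\alpha(1+\mu))$. The printed range is valid exactly when $\alpha+\alpha^2(1-\mu)\le1$, and Corollary 4.4 then contains it.
- For $\alpha>1$, the printed bound is $1/(\mu\max\{\alpha,\beta\})$. Substitution shows that this value strictly reverses the second inequality in (1.1), so the printed range is always too large.

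**Remark 4.8.** We do not decide the endpoint $\omega=\omega_*$ in general. For non-diagonal diagonal blocks and diagonal $\Omega$, Corollary 4.5 is only a sufficient condition. Example 4.2(c) shows that some additional hypothesis is necessary there, but we do not claim that ours is the weakest.
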